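\documentclass[technote]{IEEEtran}

\usepackage{amsmath}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{On Log-concavity of Correlated and Matrix Rician Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the norm of a proper complex Gaussian vector has a log-concave density, for every mean, every nonzero covariance and every dimension. More generally, the square root of a positively weighted sum of independent noncentral $\chi^2$ variables is log-concave when the largest weight carries at least two degrees of freedom, and the number two cannot be lowered. The norm of a real Gaussian vector in an infinite-dimensional Hilbert space is log-concave for every mean exactly when the largest eigenvalue of its nonzero covariance is multiple. We also prove that the ordered eigenvalues of a nonsingular complex noncentral Wishart matrix with identity covariance have a log-concave joint density, whatever the noncentrality.
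\end{abstract}

\begin{IEEEkeywords}
Gaussian quadratic form; increasing failure rate; log-concavity; Marcum Q function; noncentral Wishart matrix; Rice distribution.
\end{IEEEkeywords}

\section{Introduction}
For $\nu>0$ and $a,b\geq 0$, the generalized Marcum Q function is
\begin{equation}
\label{marcum}
Q_\nu(a,b)=\Pr\left(\sqrt{X}>b\right),
\end{equation}
where $X$ is noncentral $\chi^2$ with $2\nu$ degrees of freedom and noncentrality $a^2$. Sun, Baricz and Zhou \cite{SBZ} studied its log-concavity as a source of tight bounds. Yu \cite{Y11} proved their conjecture that (\ref{marcum}) is log-concave in $b$ when $\nu\geq 1/2$. With the help of a numerical check, he also found that the density of $\sqrt{X}$ is log-concave for every $a$ exactly when $\nu\geq\nu_0\approx 0.7845$. This range includes the Rice distribution, $\nu=1$.

These results describe a receiver whose branches are uncorrelated and have equal scattered power. With correlated or unbalanced branches, the combined envelope is the norm of a general Gaussian vector \cite{SA05}. With several antennas at both ends, the channel gains are the eigenvalues of a noncentral Wishart matrix. We establish log-concavity in both settings.

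Let $X_1,X_2,\ldots$ be a finite or infinite sequence of independent noncentral $\chi^2$ variables, where $X_i$ has $2\nu_i>0$ degrees of freedom (not necessarily an integer) and noncentrality $a_i^2$. Put
\begin{equation}
\label{R}
R=\Big(c+\sum_i w_iX_i\Big)^{1/2},
\end{equation}
where $c\geq 0$, $0<w_i\leq w_1=1$ and $\sum_i w_i(\nu_i+a_i^2)<\infty$. Taking $w_1=1$ only fixes the scale, and terms of equal weight may be merged.

\begin{theorem}
\label{thm1}
If $\nu_1\geq 1$, then $R$ has a density $f$ such that $e^{t^2/2}f(t)$ is log-concave on $(0,\infty)$. In particular, the density, the distribution function and the survival function of $R$ are log-concave.
\end{theorem}

Apart from summability, nothing is required of the noncentralities or of $\nu_2,\nu_3,\ldots$. The threshold $\nu_1=1$ is best possible, even for the survival function. Thus the two thresholds $1/2$ and $\nu_0$ of \cite{Y11} both move to $1$ when unequal weights are allowed. This is shown by the next result, in which $\tilde R$ is again of the form (\ref{R}).

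\begin{proposition}
\label{prop1}
For each $\nu\in(0,1)$ there is $\delta_\nu\in(0,1)$ with the following property. In (\ref{R}) let $\nu_1=\nu$, $a_1=0$ and $\sup_{i\geq 2}w_i<1$. Let $Z$ be standard normal and independent of $R$, and let $0\leq\sigma<\sqrt{\delta_\nu}$. Then, for all sufficiently large $a$, the survival function of
$$\tilde R=\left(R^2+(a+\sigma Z)^2\right)^{1/2}$$
is not log-concave.
\end{proposition}

For Gaussian vectors the two results combine as follows.

\begin{theorem}
\label{thm2}
Let $Y$ be a Gaussian vector in a separable real Hilbert space, with covariance $\Sigma\neq 0$. Let $\lambda$ be the largest eigenvalue of $\Sigma$.
\begin{itemize}
\item[(i)] If $\lambda$ is multiple then, for every mean, $\|Y\|$ has a density $f$ such that $e^{t^2/(2\lambda)}f(t)$ is log-concave.
\item[(ii)] If $\lambda$ is simple and $\Sigma$ has an eigenvalue (possibly zero) smaller than $\delta_{1/2}\lambda$, then for some mean the survival function of $\|Y\|$ is not log-concave.
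\end{itemize}
In infinite dimension, therefore, the following are equivalent: $\|Y\|$ has a log-concave density for every mean; it has a log-concave survival function for every mean; $\lambda$ is multiple.
\end{theorem}

A complex Gaussian vector is called proper if, after centering, its law is invariant under multiplication by $e^{{\rm i}\phi}$. Its real covariance then commutes with multiplication by ${\rm i}$, so each positive eigenvalue has even multiplicity.

\begin{corollary}
\label{coro1}
The norm of a proper complex Gaussian vector with arbitrary mean and arbitrary nonzero covariance has a log-concave density.
\end{corollary}

In other words, the envelope after maximal-ratio combining of any number of arbitrarily correlated Rician branches is log-concave. The case of one branch is \cite[Corollary~2]{Y11}.

The earlier results on unequal weights that we know of concern $R^2$ or the distribution function. A noncentral $\chi^2$ density with at least two degrees of freedom is log-concave (see \cite{Y11b}). By convolution, so is the density of $R^2$ when every $\nu_i\geq 1$; see Gaunt and Ouimet \cite{GO26}, and Yamazato \cite{Ya82} for general infinitely divisible laws. In that case the survival function of $R$ is log-concave as well. The distribution function of a Gaussian norm is always log-concave by Pr\'ekopa's theorem \cite{P73}; see also \cite{MO13}. These facts do not give log-concavity of the density of $R$, since a square root can destroy log-concavity where a density is rising.

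We turn to matrices. Let $H=M+G$ be a $p\times n$ matrix with $n\geq p$, where $M$ is fixed and the entries of $G$ are independent, centered, proper complex Gaussian variables of unit variance. Write
$$F_\nu(z)=\sum_{m=0}^\infty\frac{z^m}{m!\,\Gamma(m+\nu)},\qquad \Delta(x)=\prod_{i<j}(x_i-x_j),$$
and $W=\{x:\ x_1>\cdots>x_p>0\}$. For $\nu>0$ and $\theta,x\in W$ define
\begin{align}
\label{D}
D_\nu(\theta,x)&=\det\left[F_\nu(\theta_ix_j)\right]_{i,j=1}^p,\\
\label{q}
q_\nu(\theta,x)&=\frac{\Delta(x)}{\Delta(\theta)}\,D_\nu(\theta,x)\prod_{j=1}^p x_j^{\nu-1}e^{-x_j-\theta_j}.
\end{align}
Repeated or zero values of the $\theta_i$ are included by continuity. If $\theta$ lists the eigenvalues of $MM^*$ and $\nu=n-p+1$, then (\ref{q}) is the density of the ordered eigenvalues of $HH^*$ \cite{J64}.

\begin{theorem}
\label{thm3}
Let $p\geq 1$, $\nu>0$ and $\theta_1\geq\cdots\geq\theta_p\geq 0$. Then $q_\nu(\theta,x)$ is log-concave in $x\in W$ if and only if $\nu\geq 1$. In particular, the ordered eigenvalues of $HH^*$ have a log-concave joint density for all $n\geq p$ and all $M$.
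\end{theorem}

\begin{corollary}
\label{coro2}
Let $s_1\geq\cdots\geq s_p$ be the singular values of $H$.
\begin{itemize}
\item[(i)] Each gain $s_j^2$, and each nontrivial linear combination of the gains, has a log-concave density.
\item[(ii)] The matrix analogue of (\ref{marcum}), $\Pr(s_1>b_1,\ldots,s_p>b_p)$, is log-concave in $b\in[0,\infty)^p$.
\item[(iii)] For $\rho>0$, the mutual information $\log\det(I+\rho HH^*)$ has a log-concave survival function.
\end{itemize}
\end{corollary}

When $M=0$ the density (\ref{q}) is a product of log-concave factors, as observed by Baslingker, Krishnapur and Madiman \cite{BKM}. Wu \cite{W24} obtains log-concavity for noncolliding diffusions with general starting points by a path-space argument that needs a convex potential. In the present model such an argument concerns the singular values, with potential $(\nu-1/2)(\nu-3/2)/(2s^2)$. This is not convex for square matrices ($\nu=1$), and in any case log-concavity of the singular values does not imply that of their squares.

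Two natural questions are not settled here:
\begin{itemize}
\item whether $\|Y\|$ is log-concave when $\lambda$ is simple and all eigenvalues of $\Sigma$ are at least $\delta_{1/2}\lambda$, in dimension two or more;
\item whether the singular values of $H$, as opposed to their squares, have a log-concave joint density when $n=p\geq 2$.
\end{itemize}

Section~II contains the proofs, none of which uses numerical computation. For Theorem~\ref{thm1} we replace log-concavity by a stronger property, that of lying below every tangent Bessel function, and show that it survives the addition of the terms in (\ref{R}). This property is an instance of Beckenbach's generalized convexity \cite{B37}. Building a law from exponential pieces is standard in the work of Bondesson \cite{B92}, and the counting of sign changes comes from total positivity \cite{K68}. Theorem~\ref{thm3} is reduced to the FKG inequality.

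\section{Proof of Main Results}
We start with the Rice case. The statement is contained in \cite[Theorem~2]{Y11}; the proof below avoids the numerical step used there. As usual, $I_0(t)=F_1(t^2/4)$ is the modified Bessel function.

\begin{lemma}
\label{lem1}
The function $tI_0(t)$ is log-concave on $(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
Let $r=I_0'/I_0$, $x=tr$ and $y=t^2r'$. Then $x>0$, and $y\geq 0$ because $I_0$ is a moment generating function. Both tend to $0$ as $t\downarrow 0$. Bessel's equation gives $y=t^2-x-x^2$, and hence
$$tx'=x+y,\qquad ty'=x+y-2xy.$$
Thus $t(x-y)'=2xy\geq 0$, so $y\leq x$ and $ty'\leq 2x(1-y)$. It follows that $y$ decreases wherever it exceeds $1$, so $y\leq 1$ throughout. Finally, $(\log (tI_0(t)))''=(y-1)/t^2$.
\end{IEEEproof}

Write $F=F_1$ and, for $z\geq 0$,
$$\xi(z)=\frac{zF'(z)}{F(z)},\qquad \eta(z)=\frac{zF''(z)}{F'(z)}.$$
These are the means of two power series distributions, whose variances are $z\xi'(z)$ and $z\eta'(z)$. Also $\xi'(0)=1$. Hence $\xi$ maps $[0,\infty)$ onto itself with $\xi'>0$, and the function $\gamma=\eta\circ\xi^{-1}$ is nonnegative and increasing.

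Let $\mathcal{B}$ be the class of $g\in C^2[0,\infty)$ with $g>0$, $g'\geq 0$ and
\begin{equation}
\label{B}
u\,g''(u)\leq g'(u)\,\gamma\!\left(\frac{u\,g'(u)}{g(u)}\right),\qquad u>0.
\end{equation}
It is closed under multiplication by positive constants, and it contains every positive nondecreasing concave $C^2$ function. Equality holds in (\ref{B}) for the functions
$$\ell(u)=CF(\alpha u),\qquad C>0,\ \alpha\geq 0.$$
Given a positive nondecreasing $C^2$ function $g$ and a point $u_0>0$, exactly one such $\ell$ has the same value and derivative as $g$ at $u_0$. We call it the {\it tangent} of $g$ at $u_0$. Its parameter is $\alpha(u_0)$, where
$$\alpha(u)=\frac{1}{u}\,\xi^{-1}\!\left(\frac{u\,g'(u)}{g(u)}\right).$$
Inequality (\ref{B}) at $u_0$ says precisely that $g''(u_0)\leq\ell''(u_0)$.

\begin{lemma}
\label{lem2}
If $g\in\mathcal{B}$, then $g\leq\ell$ on $[0,\infty)$ for every tangent $\ell$ of $g$, and $t\,g(t^2/2)$ is log-concave in $t\in(0,\infty)$.
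\end{lemma}
\begin{IEEEproof}
For the tangent at $u_0$ we have
\begin{equation}
\label{ratio}
\frac{\rm d}{{\rm d}u}\log\frac{g(u)}{\ell(u)}=\frac{\xi(u\,\alpha(u))-\xi(u\,\alpha(u_0))}{u}.
\end{equation}
Differentiating once more at $u=u_0$ gives
$$\frac{g''(u_0)-\ell''(u_0)}{g(u_0)}=\xi'(u_0\,\alpha(u_0))\,\alpha'(u_0).$$
Since $u_0$ is arbitrary, (\ref{B}) shows that $\alpha(\cdot)$ is nonincreasing. By (\ref{ratio}), $g/\ell$ then attains its maximum, which is $1$, at $u_0$. Consequently $t\,g(t^2/2)$ is the pointwise minimum of functions of the form $CtI_0(\sqrt{2\alpha}\,t)$. These are log-concave by Lemma~\ref{lem1}, and so is their minimum.
\end{IEEEproof}

For $d\geq 0$ define
$$J_dg(u)=\int_0^u e^{-d(u-v)}g(v)\,{\rm d}v.$$
These operators are convolutions, so they commute. The next lemma is the main step.

\begin{lemma}
\label{lem3}
If $g\in\mathcal{B}$ and $d,\epsilon\geq 0$, then $g+\epsilon J_dg\in\mathcal{B}$.
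\end{lemma}
\begin{IEEEproof}
The function $\tilde g=g+\epsilon J_dg$ is positive and $C^2$. It is nondecreasing because $(J_dg)'=g(0)e^{-du}+J_dg'$. Only (\ref{B}) needs proof.

{\it Step 1: for fixed $d$ and $\epsilon$, it suffices to treat $g(u)=F(\alpha u)$.} Assume this case for all $\alpha\geq 0$. Let $g\in\mathcal{B}$, let $\ell$ be its tangent at $u_0$, and put $\tilde\ell=\ell+\epsilon J_d\ell$, so that $\tilde\ell\in\mathcal{B}$. By Lemma~\ref{lem2}, $k=\ell-g$ is nonnegative, with $k(u_0)=k'(u_0)=0$ and $k''(u_0)\geq 0$. The function $h=J_dk$ is nonnegative and solves $h'=k-dh$. At $u_0$ we therefore have $h'=-dh$ and $h''=d^2h$. Since $\tilde\ell-\tilde g=k+\epsilon h$, it follows that
$$0<\tilde g\leq\tilde\ell,\qquad \tilde g'\geq\tilde\ell'\geq 0,\qquad \tilde g''\leq\tilde\ell''$$
at $u_0$. As $\gamma$ is nonnegative and increasing, at this point
$$u_0\tilde g''\leq u_0\tilde\ell''\leq\tilde\ell'\,\gamma\big(u_0\tilde\ell'/\tilde\ell\big)\leq\tilde g'\,\gamma\big(u_0\tilde g'/\tilde g\big).$$

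{\it Step 2: $d=0$.} Let $g(u)=F(\alpha u)$. If $\alpha=0$, then $\tilde g=1+\epsilon u$ is concave and lies in $\mathcal{B}$. If $\alpha>0$, termwise integration gives
$$\tilde g(u)=\sum_{m=0}^\infty\left(1+\frac{\epsilon m}{\alpha}\right)\frac{(\alpha u)^m}{(m!)^2}.$$
Let $CF(\beta u)$ be the tangent of $\tilde g$ at $u_0$, and set
$$e_m=1+\frac{\epsilon m}{\alpha}-C\left(\frac{\beta}{\alpha}\right)^m,\qquad \pi_m=\frac{(\alpha u_0)^m}{(m!)^2}.$$
Tangency means that
\begin{equation}
\label{moments}
\sum_m\pi_me_m=\sum_m m\,\pi_me_m=0,
\end{equation}
and we must show that $\sum_m m(m-1)\pi_me_m\leq 0$.

The sequence $e_m$ is concave. Together with (\ref{moments}), this makes $\{m:\ e_m\geq 0\}$ a nonempty set of consecutive integers. Let $m_1$ be its least element. If the set is unbounded, then $(m-m_1)e_m\geq 0$ for all $m$, and (\ref{moments}) forces every $e_m$ to vanish. Otherwise let $m_2$ be its greatest element. Then $(m-m_1)(m-m_2)e_m\leq 0$ for all $m$, and (\ref{moments}) gives
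$$\sum_m m(m-1)\pi_me_m=\sum_m(m-m_1)(m-m_2)\pi_me_m\leq 0.$$
By Step 1, the lemma holds for $d=0$ and all $g\in\mathcal{B}$.

{\it Step 3: $d>0$.} The function
$$\varphi(u)=(I+\epsilon J_d)1=1+\epsilon\,\frac{1-e^{-du}}{d}$$
is positive, nondecreasing and concave, so $\varphi\in\mathcal{B}$. Fix $\alpha\geq 0$. By Step 2, applied $N$ times, $\mathcal{B}$ contains
$$\left(I+\frac{\alpha}{N}J_0\right)^N\varphi=(I+\epsilon J_d)P_N,$$
where
$$P_N(u)=\sum_{m=0}^N\binom{N}{m}\frac{(\alpha u/N)^m}{m!}.$$
As $N\to\infty$, $P_N(u)$ tends to $F(\alpha u)$ locally uniformly, together with its derivatives. Inequality (\ref{B}) passes to the limit, which proves the lemma for $g(u)=F(\alpha u)$. Step 1 gives the general case.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
For $z\geq 0$,
\begin{align*}
-\log{\rm E}\,e^{-zw_iX_i/2}&=\nu_i\log(1+w_iz)+\frac{a_i^2}{2}\,\frac{w_iz}{1+w_iz}\\
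&=\nu_i\int_{1/w_i}^\infty\frac{z}{y+z}\,\frac{{\rm d}y}{y}+\frac{a_i^2}{2}\,\frac{z}{1/w_i+z}.
\end{align*}
Put $U=R^2/2$. Since $\nu_1\geq 1$ and $w_i\leq w_1=1$, we may write
\begin{equation}
\label{LT}
{\rm E}\,e^{-zU}=\frac{1}{1+z}\exp\left(-\frac{cz}{2}-\int_{[1,\infty)}\frac{z\,\Pi({\rm d}y)}{y+z}\right)
\end{equation}
for a nonnegative measure $\Pi$ with $\int y^{-1}\Pi({\rm d}y)<\infty$.

Call a random variable {\it elementary} if, for some $\kappa\in[0,1)$ and $y\geq 1$, it is exponential of rate $y$ with probability $\kappa$ and is zero otherwise. Its Laplace transform is $1-\kappa z/(y+z)$. Consider the weak limits of finite sums of independent elementary variables. This class of laws is closed under convolution and weak limits. For $A\geq 0$ it contains the law with transform
$$\exp\left(-\frac{Az}{y+z}\right)=\lim_{N\to\infty}\left(1-\frac{A}{N}\,\frac{z}{y+z}\right)^N.$$
Taking $A=cy/2$ and $y\to\infty$ gives the constant $c/2$. Approximating the integral in (\ref{LT}) by finite sums, we find that the exponential factor in (\ref{LT}) is the transform of a variable $V$ in the class. Let $V_N$ be finite sums of independent elementary variables that converge weakly to $V$.

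By (\ref{LT}), $U$ is distributed as $V$ plus an independent unit exponential. Its density is thus $e^{-u}g(u)$, and that of $R$ is
\begin{equation}
\label{f}
f(t)=t\,e^{-t^2/2}g(t^2/2),\qquad g(u)={\rm E}\left[e^V1_{\{V\leq u\}}\right].
\end{equation}
Define $g_N$ from $V_N$ in the same way. The empty sum gives the constant function $1\in\mathcal{B}$. Adding an independent elementary variable applies the operator $(1-\kappa)I+\kappa yJ_{y-1}$ to this function. Hence $g_N\in\mathcal{B}$ by Lemma~\ref{lem3}, and $t\,g_N(t^2/2)$ is log-concave by Lemma~\ref{lem2}.

Now $g_N\to g$ outside the countable set of jumps of $g$. So $t\,g(t^2/2)$ satisfies the three-point inequality that defines log-concavity whenever the three points avoid a countable set. Any triple is a limit of such triples obtained by small shifts to the right, and $g$ is right-continuous. Thus $t\,g(t^2/2)=e^{t^2/2}f(t)$ is log-concave. Then $f$ is log-concave, and so are its distribution and survival functions \cite{P73}.
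\end{IEEEproof}

{\bf Remark 1.} Only the form (\ref{LT}) was used. For example, $\sqrt{U}$ is log-concave if $U$ has transform $(1+wz)^{m-\mu}(1+z)^{-m}$ with $0<w<1$ and $m,\mu\geq 1$. This is the $\kappa$-$\mu$ shadowed fading model \cite{P14}.

{\bf Remark 2.} Suppose that the eigenspace of $\lambda$ in Theorem~\ref{thm2} contains a plane orthogonal to the mean. Then $2V$ is itself a squared Gaussian norm, and log-concavity of $g(t^2/2)$ in (\ref{f}) follows from Pr\'ekopa's theorem. A generic complex Gaussian vector has no such plane. Already for the Rice distribution, $g(t^2/2)$ is a multiple of $I_0(at)$ and is log-convex.

\begin{IEEEproof}[Proof of Proposition~\ref{prop1}]
For real $u$ let $T(u)=e^{u/2}\Pr(R^2>u)$. We claim that, for some $C,K\in(0,\infty)$,
\begin{equation}
\label{tail}
T(u)\leq K(1+|u|)^{\nu-1},\qquad \lim_{u\to\infty}u^{1-\nu}T(u)=C.
\end{equation}
The corresponding function $T_0$ for the central variable $X_1$ has both properties. With $S=R^2-X_1$ we have $T(u)={\rm E}[e^{S/2}T_0(u-S)]$. Since $\sup_{i\geq 2}w_i<1$, the expectation ${\rm E}[(1+S)e^{S/2}]$ is finite. Now (\ref{tail}) follows from $1+|u|\leq(1+|u-S|)(1+S)$ and dominated convergence.

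Let $0\leq\sigma<1$, $b_0=a/(1-\sigma^2)$ and $\tau=\sigma/\sqrt{1-\sigma^2}$. Weighting the law of $a+\sigma Z$ by $e^{y^2/2}$ gives a multiple of the law of $b_0+\tau Z$. Hence, for $x>0$,
\begin{align}
\nonumber
\Pr(\tilde R>b_0+x)={}&K_a\,e^{-b_0x-x^2/2}\\
\label{tilt}
&\times{\rm E}\,T\big((x-\tau Z)(2b_0+x+\tau Z)\big),
\end{align}
where $K_a>0$ does not depend on $x$.

Multiply the expectation in (\ref{tilt}) by $(2b_0)^{1-\nu}$ and let $a\to\infty$. The event $\{\tau Z<-b_0\}$ contributes nothing in the limit, since $T$ is bounded. On its complement, (\ref{tail}) provides the integrable bound $2K|x-\tau Z|^{\nu-1}$. Therefore (\ref{tilt}), after multiplication by a log-linear function of $x$, converges to
$$\psi_\tau(x)=e^{-x^2/2}\,{\rm E}\left[(x-\tau Z)^{\nu-1}1_{\{\tau Z<x\}}\right].$$

As $\tau\downarrow 0$, $\psi_\tau(x)$ tends to $\psi_0(x)=e^{-x^2/2}x^{\nu-1}$, which is strictly log-convex on $(0,\sqrt{1-\nu})$. Put $x_0=\sqrt{1-\nu}/4$. There is $\delta_\nu\in(0,1)$, depending only on $\nu$, such that
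$$\psi_\tau(2x_0)^2<\psi_\tau(x_0)\,\psi_\tau(3x_0)$$
whenever $\sigma^2<\delta_\nu$. The function (\ref{tilt}) satisfies the same strict inequality for all large $a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Rescale so that $\lambda=1$, and expand $Y$ in an orthonormal eigenbasis of $\Sigma$. Then $\|Y\|$ has the form (\ref{R}). The weights are the positive eigenvalues, $2\nu_1$ is the multiplicity of $\lambda$, and $c$ is the squared norm of the projection of the mean on the kernel of $\Sigma$. Summability holds because ${\rm E}\|Y\|^2<\infty$. Part (i) follows from Theorem~\ref{thm1}.

For (ii), let $e$ be a unit eigenvector with eigenvalue $\sigma^2<\delta_{1/2}$, and take the mean to be $ae$. Then $\|Y\|^2=R^2+(a+\sigma Z)^2$, where $R$ is the norm of the component orthogonal to $e$. Proposition~\ref{prop1} applies with $\nu=1/2$.

In infinite dimension the compact operator $\Sigma$ always has an eigenvalue smaller than $\delta_{1/2}\lambda$. Since a log-concave density has a log-concave survival function, the equivalence follows from (i) and (ii).
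\end{IEEEproof}

Theorem~\ref{thm3} needs two lemmas on the determinant (\ref{D}). The Cauchy--Binet formula gives
\begin{equation}
\label{schur}
D_\nu(\theta,x)=\Delta(\theta)\Delta(x)\sum_{\mu}c_\mu\,S_\mu(\theta)S_\mu(x),
\end{equation}
where $\mu$ runs over the partitions with at most $p$ parts, $S_\mu$ is the Schur polynomial, and $c_\mu>0$. The sum is an entire function, and it is positive when all arguments are nonnegative. In particular, the determinants (\ref{D}) of every order are positive on $W\times W$. The next lemma is a classical consequence of this total positivity; compare \cite{K68,KR80}.

\begin{lemma}
\label{lem4}
Let $\nu>0$. On $W\times W$, the mixed second derivative of $\log D_\nu$ with respect to any two distinct ones of its $2p$ variables is nonnegative.
\end{lemma}
\begin{IEEEproof}
Rows and columns are always listed in decreasing order of their arguments. Obtain $\theta'$ from $\theta$ by increasing $\theta_i$ slightly, and $x'$ from $x$ by increasing $x_j$ slightly. By the Desnanot--Jacobi identity,
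$$D_\nu(\theta,x)D_\nu(\theta',x')-D_\nu(\theta,x')D_\nu(\theta',x)$$
is the product of two determinants of the form (\ref{D}), of orders $p+1$ and $p-1$. The first uses all the arguments that appear, and the second uses those left unchanged. The product is positive, so $\partial^2\log D_\nu/\partial\theta_i\partial x_j\geq 0$.

Next let $j<l$, and let $x_j'$ and $x_l'$ be slightly larger than $x_j$ and $x_l$. Write $[y,z]$ for the determinant in which the arguments $x_j,x_l$ are replaced by $y,z$. The three-term Pl\"ucker relation reads
$$[x_j',x_l'][x_j,x_l]-[x_j',x_l][x_j,x_l']=[x_j',x_j][x_l',x_l].$$
The right side is positive, so $\partial^2\log D_\nu/\partial x_j\partial x_l\geq 0$. Two $\theta$ variables are handled by symmetry.
\end{IEEEproof}

\begin{lemma}
\label{lem5}
Let $\nu>1$ and $\theta\in W$. Every row sum of the Hessian of $x\mapsto\log D_\nu(\theta,x)$ is nonpositive on $W$.
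\end{lemma}
\begin{IEEEproof}
For scalars $y,z>0$, termwise integration gives
\begin{align*}
y^{\nu-1}F_\nu(yz)&=\int_0^y v^{\nu-2}F_{\nu-1}(vz)\,{\rm d}v,\\
y^{\nu-1}\frac{\partial}{\partial z}F_\nu(yz)&=\int_0^y(y-v)\,v^{\nu-2}F_{\nu-1}(vz)\,{\rm d}v.
\end{align*}
Put $\Theta=\prod_i\theta_i^{\nu-1}$, $L(v)=\sum_i(\theta_i-v_i)$ and
$$\omega_x(v)=\det\left[F_{\nu-1}(v_ix_j)\right]\prod_i v_i^{\nu-2}.$$
Apply the first formula to each row of (\ref{D}). Then differentiate $D_\nu$ in the direction $(1,\ldots,1)$ of $x$, one row at a time, using the second formula for the differentiated row. We obtain
\begin{equation}
\label{ints}
\Theta D_\nu=\int\omega_x\,{\rm d}v,\qquad \Theta\sum_{l}\frac{\partial D_\nu}{\partial x_l}=\int L\,\omega_x\,{\rm d}v,
\end{equation}
with both integrals over $\prod_i(0,\theta_i)$.

The integrands are antisymmetric in $v$. Hence the region $v_1<\theta_2$ contributes zero, as is seen by exchanging $v_1$ and $v_2$. The same then holds for $v_2<\theta_3$, and so on. We may thus integrate over the box $B=\prod_i(\theta_{i+1},\theta_i)$ instead, where $\theta_{p+1}=0$. Since $B\subset W$, we have $\omega_x>0$ on $B$.

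Give $v$ the probability density on $B$ proportional to $\omega_x$. By (\ref{ints}), $\sum_l\partial\log D_\nu/\partial x_l={\rm E}\,L(v)$. Differentiation gives
\begin{equation}
\label{cov}
\sum_l\frac{\partial^2\log D_\nu}{\partial x_j\partial x_l}={\rm Cov}\left(L(v),\,\frac{\partial\log D_{\nu-1}(v,x)}{\partial x_j}\right).
\end{equation}
This is justified because, by (\ref{schur}), the second argument is bounded on $B$, locally uniformly in $x$.

The FKG inequality (see \cite{KR80}) states that, if the logarithm of a positive $C^2$ density on a box has nonnegative mixed second derivatives, then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance. By Lemma~\ref{lem4}, applied to $\nu-1$, the density of $v$ meets this condition, and the second argument in (\ref{cov}) is nondecreasing in $v$. Since $L$ is decreasing, (\ref{cov}) is nonpositive.
\end{IEEEproof}

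\begin{IEEEproof}[Proof of Theorem~\ref{thm3}]
Let $\nu>1$ and $\theta\in W$, and let $A$ be the Hessian of $\log D_\nu$ in $x$. For any vector $h$,
$$h^{\top}Ah=\sum_j\Big(\sum_lA_{jl}\Big)h_j^2-\sum_{j<l}A_{jl}(h_j-h_l)^2.$$
This is nonpositive by Lemmas~\ref{lem4} and \ref{lem5}. So $D_\nu$ is log-concave on the convex set $W$, as are the other factors of (\ref{q}). By (\ref{schur}), the cases of $\nu=1$ and of repeated or zero $\theta_i$ follow as pointwise limits.

If $\nu<1$, then (\ref{schur}) shows that $q_\nu$ tends to infinity as $x_p\downarrow 0$ with the other coordinates fixed. A concave function is bounded above on a bounded interval, so $\log q_\nu$ is not concave.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro2}]
We use Pr\'ekopa's theorem \cite{P73} that marginals of log-concave functions are log-concave. Together with Theorem~\ref{thm3}, it gives (i). It also shows that
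$$\Pr(s_1^2>y_1,\ldots,s_p^2>y_p)\quad\mbox{and}\quad\Pr\Big(\prod_j(1+\rho s_j^2)^{1/p}>y\Big)$$
are log-concave in their thresholds, the latter because the geometric mean is concave. Both are nonincreasing in these thresholds. They therefore remain log-concave under the convex substitutions $y_j=b_j^2$ and $y=e^{r/p}$, which give (ii) and (iii).
\end{IEEEproof}

\end{document}
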